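# On uniform f-prox-regularity and the gluing of auras: closed locally WDC sets are WDC

Claude

*Autonomous unpublished manuscript*

**Abstract:** A subset of $\mathbb R^n$ is called WDC if it is the zero set of a nonnegative DC function (a difference of convex functions) whose generalized gradients stay away from zero just outside the set. We prove that every closed locally WDC subset of $\mathbb R^n$ is WDC. This answers a question of Pokorný and Rataj that had been answered in the plane. More generally, local nondegenerate Lipschitz equations of a closed subset of $\mathbb R^n$ can be glued into a global one, provided they are semismooth along the set. We reach this question through the uniform $f$-prox-regularity of Al-Tane, Lee and Bounkhel. For a smooth 2-uniformly convex norm on $\mathbb R^n$, we show that a compact set has that property for some finite convex $f$ if and only if its distance function can be approximated by DC functions with arbitrarily small relative error. All compact WDC sets belong to this class.

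**Keywords:** generalized $f$-projection; uniformly $f$-prox-regular set; DC function; WDC set; aura; semismoothness

**Mathematics Subject Classification:** 49J52, 49J53, 26B25, 53C65

## 1. Introduction

Generalized projections replace the metric projection in many arguments on Banach spaces. Alber [2] introduced the operator $\pi_S$, and Wu and Huang [19] perturbed it by a convex function $f$ to obtain $\pi_S^f$. Bounkhel and Bachar [5] used $\pi_S$ to define prox-regular sets in smooth spaces. Recently, Al-Tane, Lee and Bounkhel [1] used $\pi_S^f$ to define uniformly $f$-prox-regular sets, with the aim of adapting $f$ to the problem at hand. This raises the question of which sets can be reached by a choice of $f$, and how much of the classical theory they retain.

In Euclidean space, the classical uniformly prox-regular sets are Federer's sets of positive reach [8]. They are zero sets of semiconvex functions whose gradients do not degenerate near the set [3]. Pokorný and Rataj [15] replaced semiconvex functions by DC functions. The resulting sets are called WDC, and their defining functions are called DC auras. Compact WDC sets carry curvature measures [15] and satisfy the kinematic formulas [9]. As we shall see, they lie between two of the classes defined in [1]: the one obtained from differentiable convex functions $f$, and the one obtained from all finite convex functions.

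Geometric examples, such as submanifolds that are locally graphs of DC mappings, come only with local auras. Pokorný and Rataj therefore asked whether locally WDC sets are WDC ([15, Problem 10.2]; see also [17, Remark 3.4]). A partition of unity does not settle the matter, because the gradients of two auras can cancel. Pokorný and Zajíček [17] gave a positive answer in $\mathbb R^2$ by proving that the distance function is a DC aura there. To our knowledge, no higher-dimensional case has been published.

Our main result is a positive answer for closed sets in every finite dimension.

In Section 2, we fix the notation and give an example of a WDC set in $\mathbb R^3$ whose distance function is not an aura. Thus the planar method cannot be extended.

In Section 3, we work with a smooth 2-uniformly convex norm on $\mathbb R^n$. We characterize the compact sets that are uniformly $f$-prox-regular for some finite convex $f$ (Theorem 3.3), and we locate the compact WDC sets among them (Proposition 3.4).

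Section 4 contains the gluing theorem (Theorem 4.3) and the answer to the question of Pokorný and Rataj (Corollary 4.4). The theorem applies to all Lipschitz auras that are semismooth along the set. We pass from one aura to another through a third function, so that the two auras are never active at the same point outside the set. This third function describes a finite union of balls, whose boundary spheres are almost orthogonal to the set and uniformly transversal to one another.

## 2. Preliminaries

Let $X$ be a uniformly smooth Banach space with normalized duality mapping $J$. Throughout, $S$ is a nonempty closed set and $d_S$ is its distance function. Put
$$V(x^*;x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2 .$$
Then $0\le V(J(x);x')=o(\|x'-x\|)$ as $x'\to x$. For $f:X\to\mathbb R$, the generalized $f$-projection $\pi_S^f(x^*)$ is the set of minimizers of $V(x^*;\cdot)+f$ on $S$. We use the following notions from [1].

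- For $x\in S$, a functional $v$ belongs to $N^\pi(S;x)$ if, for some $\sigma>0$, we have $\langle v,x'-x\rangle\le\sigma V(J(x);x')$ for all $x'\in S$.
- A functional $p$ belongs to $\partial^\pi f(x)$ if, for some $\sigma>0$, we have $\langle p,x'-x\rangle\le f(x')-f(x)+\sigma V(J(x);x')$ for all $x'$ near $x$.

**Definition 2.1** ([1, Definition 4.1])**.** *Let $r_1,r_2>0$. The set $S$ is $(r_1,r_2)$-uniformly $f$-prox-regular if $x\in\pi_S^f(J(x)+r_1v+r_2p)$ whenever $x\in S$, $v\in N^\pi(S;x)$, $\|v\|<1$ and $p\in\partial^\pi f(x)$. It is uniformly $f$-prox-regular if this holds for some $r_1,r_2$.*

With $h=f+\|\cdot\|^2$, the required inclusion reads
$$h(x')\ge h(x)+2\langle J(x)+r_1v+r_2p,\;x'-x\rangle,\qquad\forall x'\in S.\tag{2.1}$$

On $\mathbb R^n$, we write $|\cdot|$ for the Euclidean norm and $B(a,r)$ for an open Euclidean ball. Two nonnegative functions are *comparable* if each is at most a constant multiple of the other. We need the following facts about DC functions on $\mathbb R^n$ (see also [17, Lemma 2.1]).

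- Linear combinations, finite maxima, finite minima and compositions of DC functions are DC. Every locally DC function on $\mathbb R^n$ is DC [11].
- (Mixing lemma, [18, Lemma 4.8].) A continuous function that agrees at each point with one of finitely many DC functions is DC.

The Clarke subdifferential is denoted by $\partial^C$. It has convex values, is locally bounded and has closed graph. If $k=\max\{k_1,k_2\}$ or $k=\min\{k_1,k_2\}$, then [6, Proposition 2.3.12]
$$\partial^Ck(x)\subset\operatorname{co}\big(\partial^Ck_1(x)\cup\partial^Ck_2(x)\big).\tag{2.2}$$

**Definition 2.2.** *Let $U\subset\mathbb R^n$ be open, and let $g:U\to[0,\infty)$ be locally Lipschitz with zero set $S\cap U$. For $x\in S\cap U$, put*
$$\partial^>g(x)=\Big\{\lim_k\xi_k:\ \xi_k\in\partial^Cg(x_k),\ x_k\notin S,\ x_k\to x\Big\}.$$
*We call $g$ an aura for $S$ on $U$ if $0\notin\partial^>g(x)$ for all $x\in S\cap U$. A DC aura is an aura that is locally DC. An aura is semismooth (along $S$) if, for every $a\in S\cap U$,*
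$$\langle\xi,x-a\rangle=o(|x-a|)\quad\text{as }x\to a,\ x\in S,\ \text{uniformly in }\xi\in\partial^>g(x).\tag{2.3}$$

A set is *WDC* if it has a DC aura on $\mathbb R^n$. It is *locally WDC* if, near each of its points, it coincides with a WDC set [17, Definition 2.3]. Condition (2.3) is a weak form of Mifflin's semismoothness [14], close to the semismooth\* property of sets in [10].

The next two lemmas are standard; compare [12] and [14], respectively. We include the short proofs.

**Lemma 2.3.** *An aura for $S$ on $U$ is comparable to $d_S$ on every compact subset of $U$.*

*Proof.* It suffices to work near a point $a\in S\cap U$. Choose $r,c>0$ such that the aura $g$ is Lipschitz on $B(a,3r)\subset U$, and $|\xi|\ge c$ whenever $\xi\in\partial^Cg(x)$ and $x\in B(a,3r)\setminus S$. Let $z\in B(a,r)\setminus S$ and $d=d_S(z)$. The Lipschitz property gives the upper bound for $g(z)$.

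Suppose that $g(z)<cd/2$. Then $g+\frac c2|\cdot-z|$ attains its minimum over $\overline B(z,d)$ at an interior point $x$. We have $x\notin S$, and $\partial^Cg(x)$ contains a vector of length at most $c/2$. This is a contradiction. □

**Lemma 2.4.** *Every DC aura is semismooth.*

*Proof.* Let $P$ be convex near $a$, and let $p\in\partial P(x)$. Then
$$P(x)-P(a)\le\langle p,x-a\rangle\le P(2x-a)-P(x).$$
Both outer terms equal $P'(a;x-a)+o(|x-a|)$. Hence $\langle p,x-a\rangle=P(x)-P(a)+o(|x-a|)$.

If $g=P-Q$ with $P,Q$ convex, then $\partial^>g(x)\subset\partial P(x)-\partial Q(x)$. Therefore $\langle\xi,x-a\rangle=g(x)-g(a)+o(|x-a|)$ for $\xi\in\partial^>g(x)$. Since $g$ vanishes on $S$, this is (2.3). □

Semialgebraic auras are also semismooth, by [4].

It was asked in [9, Question 2], and again in [17], whether $d_S$ is a DC aura for every WDC set. The following example shows that it is not.

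**Example 2.5.** *Write points of $\mathbb R^3$ as $(s,y)$ with $y=(y_1,y_2)$, and put*
$$\lambda=s^2,\qquad u=2|y|+y_2-3\lambda,\qquad v=8y_2+4\lambda,\qquad g=\max\{|u|,v\}.$$
*Then $g$ is a DC aura for $S=\{g=0\}$, but the Euclidean distance $d_S$ is not an aura.*

*Proof.* The function $g$ is DC. We bound from below the $y$-components of its subgradients outside $S$. Let $e=(0,1)$.

Where $v>|u|$, we have $\nabla_yg=8e$. At the other points outside $S$, we have $y\ne0$ and $u\neq0$. There $\nabla_y|u|=\sigma(2y/|y|+e)$, with $\sigma=\operatorname{sgn}u$, and this vector has length at least $1$.

It remains to treat the points where $|u|=v$. By homogeneity in $(y,\lambda)$, it suffices to consider the compact set of triples $(y,\lambda,\sigma)$ with
$$|y|+\lambda=1,\qquad\lambda\ge0,\qquad\sigma=\pm1,\qquad\sigma u=v\ge0 .$$
On this set $y\ne0$. We claim that the segment from $\sigma(2y/|y|+e)$ to $8e$ misses $0$.

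- If $y_1\ne0$, this is clear.
- If $y_1=0$ and $y_2>0$, then $|u|\le3y_2+3\lambda<v$, so this case does not occur.
- If $y_1=0$ and $y_2<0$, then $v\ge0$ gives $|y|\le\lambda/2$. Thus $u<0$, and the segment is $[e,8e]$.

By compactness, these segments stay uniformly away from $0$. By (2.2), $g$ is an aura.

The slice of $S$ at height $s$ is $s^2\Gamma$, where
$$\Gamma=\{y:\ 4y_1^2+3(y_2+1)^2=12,\ y_2\le-\tfrac12\}.$$
The points of $\Gamma$ nearest to $(0,-1)$ are exactly $(\pm\sqrt3,-1)$. For $s>0$, let $z_s=(s,0,-s^2)\notin S$, and let $w_s=(t,t^2\gamma)$, with $\gamma\in\Gamma$, be a nearest point in $S$. Since $|z_s-w_s|\le\sqrt3s^2$, we have $t/s\to1$ as $s\to0$. Hence the only possible limit points of $s^{-2}(z_s-w_s)$ are $(0,\pm\sqrt3,0)$.

The unit vector $(z_s-w_s)/|z_s-w_s|$ belongs to $\partial^Cd_S(z_s)$. By symmetry, so does its reflection in the plane $y_1=0$. The mean of these two vectors tends to $0$, so $0\in\partial^>d_S(0)$. □

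Taking products with $\mathbb R^{n-3}$ gives such an example for every $n\ge3$.

## 3. Uniformly f-prox-regular sets and DC equations

We begin with a sufficient condition, valid in every uniformly smooth Banach space.

**Proposition 3.1.** *Let $P,Q:X\to\mathbb R$ be continuous and convex. Suppose that $g=P-Q$ vanishes on $S$ and that $g\ge d_S$. Then $S$ is $(\frac12,\frac12)$-uniformly $Q$-prox-regular.*

*Proof.* Let $x,x'\in S$, let $v\in N^\pi(S;x)$ with $\|v\|<1$, and let $p\in\partial^\pi Q(x)$. Put $w=x'-x$. For $t>0$, choose $x_t\in S$ with $\|x+tw-x_t\|\le d_S(x+tw)+t^2$. Then $\|x_t-x\|=O(t)$, so
$$t\langle v,w\rangle\le\|x+tw-x_t\|+\langle v,x_t-x\rangle\le g(x+tw)+o(t).$$
Thus $\langle v,w\rangle\le P'(x;w)-Q'(x;w)$. Also $\langle p,w\rangle\le Q'(x;w)$. Since $P=Q$ on $S$,
$$Q(x')-Q(x)=P(x')-P(x)\ge P'(x;w)\ge\langle v+p,w\rangle .$$
Adding $\|x'\|^2-\|x\|^2\ge2\langle J(x),w\rangle$ gives (2.1). □

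For the converse, we need an approximate form of the mixing lemma.

**Lemma 3.2.** *Let $\phi:\mathbb R^n\to[0,\infty)$ be continuous, let $g_1,\dots,g_m$ be nonnegative DC functions, and let $0<c\le C$. Suppose that for each $z$ there is $j$ with $c\phi(z)\le g_j(z)\le C\phi(z)$. Then $\phi$ is comparable to a DC function.*

*Proof.* Let $a_1(z)\le\dots\le a_m(z)$ be the numbers $g_j(z)$ in increasing order. The functions $a_k$ are DC, being obtained from the $g_j$ by maxima and minima. Put $\Lambda=C/c$ and
$$\Psi_k=\min_{i\ge k}\Lambda^{-i}a_i,\qquad E_k=\{c\phi\le a_k\le C\phi\}.$$
The sets $E_k$ are closed and cover $\mathbb R^n$.

Let $k<l$. On $E_k\cap E_l$ we have $a_l\le\Lambda a_k$, and hence $\Lambda^{-l}a_l\le\Lambda^{-i}a_i$ for $k\le i<l$. Therefore $\Psi_k=\Psi_l$ there. So the function $g$ equal to $\Psi_k$ on $E_k$ is well defined and continuous. It is DC by the mixing lemma, and $\Lambda^{-m}c\phi\le g\le C\phi$. □

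In the rest of this section, $X$ is $\mathbb R^n$ with a smooth 2-uniformly convex norm, for example the Euclidean norm. In particular, $V(J(x);x')\ge\kappa|x'-x|^2$ for some $\kappa>0$.

**Theorem 3.3.** *For a nonempty compact subset $S$ of such a space $X$, the following statements are equivalent:*

(1) *$S$ is uniformly $f$-prox-regular for some convex $f:X\to\mathbb R$;*

(2) *$d_S$ is comparable to a DC function on $X$;*

(3) *for every $\varepsilon>0$, there is a DC function $G$ with $d_S\le G\le(1+\varepsilon)d_S$ on $X$.*

*Proof.* (1)⇒(2). For $z\notin S$, choose a Euclidean nearest point $y_z\in S$. Put $\rho_z=|z-y_z|$ and $\nu_z=(z-y_z)/\rho_z$. Since
$$\langle\nu_z,x-y_z\rangle\le\frac{|x-y_z|^2}{2\rho_z},\qquad\forall x\in S,$$
we have $\nu_z\in N^\pi(S;y_z)$. Choose $p_z\in\partial f(y_z)\subset\partial^\pi f(y_z)$, and put $q_z=2J(y_z)+2r_2p_z$. By (2.1), there is $r>0$, independent of $z$, such that the affine functions
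$$\ell_z(x)=h(y_z)+\langle q_z,x-y_z\rangle,\qquad m_z(x)=\ell_z(x)+r\langle\nu_z,x-y_z\rangle\tag{3.1}$$
are both at most $h$ on $S$.

The vectors $q_z$ are bounded. Hence we can split $X\setminus S$ into finitely many nonempty sets $Z_j$ such that $|q_z-q_{z'}|\le r/2$ for $z,z'\in Z_j$. The functions
$$L_j=\sup_{z\in Z_j}\ell_z,\qquad M_j=\sup_{z\in Z_j}m_z$$
are finite and convex. For $z,z'\in Z_j$, the inequalities $\ell_{z'}(y_z)\le h(y_z)$ and $m_{z'}(y_z)\le h(y_z)$ give
$$\ell_{z'}(z)\le\ell_z(z)+\tfrac r2\rho_z,\qquad m_{z'}(z)\le\ell_z(z)+\tfrac{3r}2\rho_z .$$
Since $m_z(z)=\ell_z(z)+r\rho_z$, we obtain
$$\tfrac r2\rho_z\le M_j(z)-L_j(z)\le\tfrac{3r}2\rho_z,\qquad\forall z\in Z_j .$$
All norms on $X$ are equivalent, so Lemma 3.2 applies to $\phi=d_S$ and the functions $0$ and $|M_j-L_j|$.

(2)⇒(3). Let $g$ be DC with $d_S\le g\le Cd_S$. Let $W$ be a finite $\eta$-net in the closed unit ball of $X$, and put
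$$G(z)=\min_{w\in W}\big[\|w\|g(z)+g\big(z+g(z)w\big)\big].$$
This function is DC and vanishes on $S$. The triangle inequality gives $G\ge d_S$. If $z\notin S$ has nearest point $y$, choose $w\in W$ within distance $\eta$ of $(y-z)/g(z)$. Then
$$G(z)\le d_S(z)+\eta g(z)+C\eta g(z)\le\big(1+\eta C(1+C)\big)d_S(z).$$
It remains to take $\eta$ small.

(3)⇒(1). This follows from Proposition 3.1. □

We can now place the WDC sets within this class. The value $r_2=\frac12$ below is the one that occurs in [1, Propositions 4.2 and 4.5].

**Proposition 3.4.** *Let $X$ and $S$ be as in Theorem 3.3.*

(1) *If $S$ is $(r_1,\frac12)$-uniformly $f$-prox-regular for a differentiable convex $f:X\to\mathbb R$, then $S$ is WDC.*

(2) *If $S$ is WDC, then $S$ is $(\frac12,\frac12)$-uniformly $f$-prox-regular for some convex $f:X\to\mathbb R$.*

*Proof.* (1) Here $h$ is convex and $C^1$, and $q_z=\nabla h(y_z)$ in (3.1). Put $M=\sup_zm_z$ and $g=\max\{M-h,0\}$. Then $g$ is DC and vanishes on $S$.

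For $z\notin S$ in a small neighborhood of $S$, we have $|\nabla h(z)-\nabla h(y_z)|\le r/2$. Hence
$$M(z)-h(y_z)-\langle\nabla h(z),z-y_z\rangle\ge\tfrac r2\rho_z .$$
Convexity of $h$ now gives $g(z)\ge\frac r2\rho_z>0$. If $\zeta\in\partial M(z)$, then $\langle\zeta,z-y_z\rangle\ge M(z)-M(y_z)\geq M(z)-h(y_z)$, so $|\zeta-\nabla h(z)|\ge r/2$.

Thus $g$ is a DC aura on that neighborhood. To obtain one on $X$, add a smooth nonnegative function that vanishes near $S$ and is positive outside the neighborhood.

(2) By Lemma 2.3, a DC aura is comparable to $d_S$ on $\{d_S\le1\}$. Outside this set, $1+|\cdot|$ is comparable to $d_S$. Apply Lemma 3.2, and then apply Proposition 3.1 to a multiple of the resulting function. □

The converse of (2) fails. The union of two externally tangent discs in the Euclidean plane has a DC distance function. This function is not an aura, so the set is not WDC, by [17, Theorem 3.3].

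## 4. Gluing of auras

We first prove a covering lemma. The centers are selected as in the proof of Besicovitch's covering theorem [13, Chapter 2]. The radii are chosen one at a time, so that the spheres are in general position with a constant depending only on the dimension.

**Lemma 4.1.** *There is $\delta=\delta(n)>0$ with the following property. Let $K\subset\mathbb R^n$ be compact, and let $\rho:K\to(0,1]$ be any function. Then $K$ is covered by finitely many balls $B_i=B(a_i,r_i)$, with $a_i\in K$ and $r_i\le\rho(a_i)$, such that*
$$\Big|\sum_{i\in I(x)}t_in_i(x)\Big|\ge\delta\sum_{i\in I(x)}|t_i|\tag{4.1}$$
*for all $x\in\mathbb R^n$ and all real $t_i$. Here $I(x)=\{i:x\in\partial B_i\}$ and $n_i(x)=(x-a_i)/r_i$.*

*Proof.* Suppose that the balls $B_j$, $j<i$, have been chosen and that $K_i=K\setminus\bigcup_{j<i}B_j$ is nonempty. Put $s_i=\sup_{K_i}\rho$, and choose $a_i\in K_i$ with $\rho(a_i)\ge s_i/2$. We shall choose
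$$r_i\in\big[\tfrac25s_i,\tfrac12s_i\big].$$
The numbers $s_i$ are nonincreasing. Therefore, for $j<k$,
$$|a_j-a_k|\ge r_j,\qquad r_k\le\tfrac54r_j.\tag{4.2}$$
The process stops after finitely many steps. Otherwise, the nested compact sets $K_i$ would have a common point $x$, and the centers would form an infinite $\frac25\rho(x)$-separated subset of $K$.

*Step 1: counting the earlier spheres.* Let $T_i$ be the set of $j<i$ for which $\partial B_j$ meets $\overline B(a_i,s_i/2)$. We claim that $T_i$ has at most $N=N(n)$ elements. For $j\in T_i$, put $u_j=a_j-a_i$. Then
$$r_j\le|u_j|\le r_j+s_i/2 .$$
The vectors $u_j$ with $r_j\le5s_i$ are $\frac25s_i$-separated and lie in $B(0,6s_i)$. Their number is bounded in terms of $n$.

Now let $j<k$ belong to $T_i$, with $r_j,r_k>5s_i$. By (4.2),
$$|u_j-u_k|\ge|u_j|-\tfrac12s_i\ge|u_j|-\tfrac1{10}|u_k|,\qquad|u_k|\le\tfrac{11}{10}r_k\le\tfrac{11}8|u_j|.$$
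Writing $e_j=u_j/|u_j|$, we obtain
$$\begin{aligned}|u_k|\,|e_j-e_k|&\ge|u_j-u_k|-\big||u_j|-|u_k|\big|\\&\ge\min\{|u_k|,\,2|u_j|-|u_k|\}-\tfrac1{10}|u_k|\ \ge\ \tfrac13|u_k|.\end{aligned}$$
So these unit vectors are $\frac13$-separated, and their number is also bounded in terms of $n$. This proves the claim.

*Step 2: choosing the radius.* For each nonempty $I\subset T_i$ such that $\Sigma_I=\bigcap_{j\in I}\partial B_j$ is nonempty, record the minimum and the maximum of $|\cdot-a_i|$ on $\Sigma_I$. At most $2^{N+1}$ numbers are recorded. Put $\eta=2^{-N-6}$. The intervals of radius $\eta s_i$ about these numbers have total length at most $s_i/16<s_i/10$. Hence we can choose $r_i\in[\frac25s_i,\frac12s_i]$ at distance at least $\eta s_i$ from every recorded number.

*Step 3: the angle estimate.* Let $x\in\partial B_i$, and put $I=\{j<i:x\in\partial B_j\}$. We show that
$$\operatorname{dist}\big(n_i(x),\operatorname{span}\{n_j(x):j\in I\}\big)\ge\eta/2.\tag{4.3}$$
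This is trivial if $I$ is empty. Otherwise, $I\subset T_i$ and $x\in\Sigma_I$. The minimum $\alpha$ and the maximum $\beta$ of $|\cdot-a_i|$ on $\Sigma_I$ therefore satisfy
$$\alpha+\eta s_i\le r_i\le\beta-\eta s_i.\tag{4.4}$$

Let $L=\{a_j-a_k:j,k\in I\}^\perp$. All centers $a_j$, $j\in I$, have the same orthogonal projection $c$ onto $x+L$, and
$$\Sigma_I=\{y\in c+L:|y-c|=R\},\qquad R=|x-c|.$$
Since $\alpha<\beta$, we have $R>0$. Let $b$ be the orthogonal projection of $a_i-c$ onto $L$. For $y\in\Sigma_I$,
$$|y-a_i|^2=R^2+|c-a_i|^2-2\langle y-c,b\rangle .$$
Hence $\alpha^2$ and $\beta^2$ are the two numbers $R^2+|c-a_i|^2\mp2R|b|$. In particular, $R\le\beta$.

Let $w\in L$ be the component of $b$ orthogonal to $x-c$. Then
$$(r_i^2-\alpha^2)(\beta^2-r_i^2)=4\big(R^2|b|^2-\langle x-c,b\rangle^2\big)=4R^2|w|^2 .$$
Using $R\le\beta$, (4.4) and $r_i+\eta s_i\le s_i$, we get
$$\frac{4|w|^2}{r_i^2}\ge\Big(1-\frac\alpha{r_i}\Big)\Big(1-\frac{r_i}\beta\Big)\ge\eta^2 .$$
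The vector $w$ is orthogonal to $x-a_j$ for every $j\in I$, and $\langle x-a_i,w\rangle=-|w|^2$. Thus the distance in (4.3) is at least $|w|/r_i\ge\eta/2$.

By (4.3), the unit vectors $n_i(x)$, $i\in I(x)$, are linearly independent, so there are at most $n$ of them. They span a parallelotope of volume at least $(\eta/2)^n$. Each of them is therefore at distance at least $(\eta/2)^n$ from the span of the others. This gives (4.1) with $\delta=(\eta/2)^n/n$. □

The constant $\delta$ does not depend on $\rho$. We may therefore choose $\rho$ after $\delta$, and no uniformity in (2.3) is needed. This is used in the following extension step.

**Proposition 4.2.** *Let $S\subset\mathbb R^n$ be closed. Let $F$ be a semismooth aura for $S$ on an open neighborhood of a compact set $C$. Let $g$ be a semismooth aura for $S$ on an open set $O$, and let $K\subset O$ be compact and nonempty. Then $S$ has a semismooth aura $\widetilde F$ on an open neighborhood of $C\cup K$, with $\widetilde F=F$ on $C\setminus O$. Locally, $\widetilde F$ is obtained by finitely many maxima and minima from $F$, a positive multiple of $g$, and quadratic polynomials.*

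*Proof.* Choose a bounded open set $U\supset C$ whose closure lies in the domain of $F$. Choose a bounded open set $O'\supset K$ with $\overline{O'}\subset O$. By Lemma 2.3, after multiplying $g$ by a small positive constant, we may assume that
$$2g\le F\quad\text{on }\overline U\cap\overline{O'}.\tag{4.5}$$

*Step 1: the construction.* For each $a\in K$, choose $\rho(a)\in(0,1]$ such that $\overline B(a,\rho(a))\subset O'$ and
$$|\langle\xi,x-a\rangle|\le\tfrac\delta2|\xi|\,|x-a|\tag{4.6}$$
for all $x\in S\cap\overline U\cap\overline B(a,\rho(a))$ and all $\xi\in\partial^>F(x)\cup\partial^>g(x)$. If $a\notin S\cap\overline U$, it suffices to take a ball that misses $S\cap\overline U$. Otherwise, the choice is possible by (2.3), because the lengths of these vectors $\xi$ are bounded away from zero near $a$.

Let $B_i=B(a_i,r_i)$ be the balls given by Lemma 4.1. Put $D=\bigcup_iB_i$, so that $K\subset D$ and $\overline D\subset O'$. On $O$, define
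$$\varphi(x)=\lambda\min_i\big(|x-a_i|^2-r_i^2\big),$$
where $\lambda>0$ is so large that $\varphi>F$ on the compact set $\overline U\cap\partial O'$. Then $D=\{\varphi<0\}$. The set
$$E=(U\setminus\overline{O'})\cup\{x\in U\cap O:\varphi(x)>F(x)\}$$
is open, contains $U\setminus O'$, and is disjoint from $D$. Define
$$\widetilde F=\begin{cases}g&\text{on }D,\\ \min\{\max\{g,\varphi\},F\}&\text{on }U\cap O',\\ F&\text{on }E.\end{cases}\tag{4.7}$$

The three open sets in (4.7) have union $D\cup U\supset C\cup K$. The formulas agree on $D\cap U$, because $\varphi<0\le g\le F$ there. They agree on $E\cap O'$, because $\varphi>F$ there. Thus $\widetilde F$ is locally Lipschitz, has the stated form, and equals $F$ on $C\setminus O$. Since $g\le\widetilde F\le F$ on $U\cap O'$, its zero set is $S\cap(D\cup U)$.

On $D\cup E$, the function $\widetilde F$ is a semismooth aura. The remaining points of its zero set form
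$$Z=\{x\in S\cap U\cap O':\varphi(x)=0\}.$$

*Step 2: the limiting gradients.* Let $z\in(U\cap O')\setminus S$. By (4.5), we have $g(z)<F(z)$. If $\varphi(z)<F(z)$, then $\widetilde F=\max\{g,\varphi\}$ near $z$. Otherwise $\varphi(z)>g(z)$, and $\widetilde F=\min\{\varphi,F\}$ near $z$. In either case, only one of the two auras occurs.

We apply (2.2) at such points and pass to subsequences. It follows that, for $x\in Z$, every $\zeta\in\partial^>\widetilde F(x)$ has the form
$$\zeta=\theta\xi+(1-\theta)\nu,\tag{4.8}$$
where
$$\theta\in[0,1],\qquad\xi\in\partial^>F(x)\cup\partial^>g(x),\qquad\nu\in\operatorname{co}\{2\lambda(x-a_i):i\in I(x)\}.$$

*Step 3: nondegeneracy.* In (4.8), we have $\xi\ne0$. Write $\nu=\sum_{i\in I(x)}t_in_i(x)$, with $t_i\ge0$ not all zero. By (4.1), $\nu\ne0$. For $i\in I(x)$, inequality (4.6) applies with $a=a_i$. Together with (4.1), it gives
$$|\langle\xi,\nu\rangle|\le\tfrac\delta2|\xi|\sum_it_i\le\tfrac12|\xi|\,|\nu|.$$
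Thus $\xi$ and $\nu$ are linearly independent, and $\zeta\ne0$. So $\widetilde F$ is an aura.

*Step 4: semismoothness.* Let $a\in Z$, and let $x\in S$ tend to $a$. If $x\notin Z$, then $\partial^>\widetilde F(x)$ equals $\partial^>F(x)$ or $\partial^>g(x)$, and (2.3) for $F$ and $g$ gives the required estimate.

If $x\in Z$ is close to $a$, then $I(x)\subset I(a)$. For $i\in I(x)$, we then have $|x-a_i|=|a-a_i|$, so
$$2\langle x-a_i,x-a\rangle=|x-a|^2 .$$
In (4.8), this gives $\langle\nu,x-a\rangle=\lambda|x-a|^2$, while $\langle\xi,x-a\rangle=o(|x-a|)$. Hence (2.3) holds for $\widetilde F$ at $a$. □

We now prove the main theorem.

**Theorem 4.3.** *Let $S\subset\mathbb R^n$ be closed. Suppose that each point of $S$ has an open neighborhood on which $S$ has a semismooth aura. Then $S$ has a semismooth aura $G$ on $\mathbb R^n$. Locally, $G$ is obtained by finitely many maxima and minima from positive multiples of the given auras and polynomials of degree at most two.*

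*Moreover, if one of the given auras $F$ is defined near a compact set $C$, then $G$ can be chosen equal to $F$ near $C$.*

*Proof.* The constant $1$ is a semismooth aura on $\mathbb R^n\setminus S$, so local auras exist near every point of $\mathbb R^n$. Choose a compact neighborhood $C_0$ of $C$ in the domain of $F$, and a closed neighborhood $C'$ of $C$ contained in $\operatorname{int}C_0$. If nothing is prescribed, take all three sets empty.

Choose a locally finite sequence of open sets $O_k$, disjoint from $C'$, each of which carries one of the local auras. Do this so that there are nonempty compact sets $K_k\subset O_k$ whose interiors cover $\mathbb R^n\setminus\operatorname{int}C_0$. Put $C_k=C_0\cup K_1\cup\dots\cup K_k$ and $F_0=F$.

Repeated application of Proposition 4.2 gives semismooth auras $F_k$ near $C_k$ with
$$F_k=F_{k-1}\quad\text{on }C_{k-1}\setminus O_k .$$
Every point has an open neighborhood that lies in some $C_k$ and misses $O_j$ for all $j>k$. On this neighborhood, $F_j=F_k$ for all $j\ge k$. Therefore $G=\lim_kF_k$ is a semismooth aura on $\mathbb R^n$ of the stated form, and $G=F$ on $C'$. □

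**Corollary 4.4.** *For every $n$, every closed locally WDC subset of $\mathbb R^n$ is WDC.*

*Proof.* Such a set has a DC aura near each of its points. These auras are semismooth by Lemma 2.4. The aura given by Theorem 4.3 is locally DC, and hence DC on $\mathbb R^n$. □

Closedness is necessary, since an open ball is locally WDC.

**Corollary 4.5.** *Let $S\subset\mathbb R^n$ be closed. Suppose that, near each point of $\partial S$ and in suitable linear coordinates, $S$ is the graph of a DC mapping or the subgraph of a DC function. Then $S$ is WDC.*

*Proof.* In coordinates $(x',x'')$, the functions $|x''-\psi(x')|$ and $\max\{x''-\psi(x'),0\}$, respectively, are local DC auras. Indeed, outside $S$, the $x''$-component of each of their subgradients has length one. At interior points of $S$, use the function $0$. Now apply Theorem 4.3 as in the proof of Corollary 4.4. □

**Remark 4.6.** The construction in Proposition 4.2 takes place inside $O$, which can be taken to be a coordinate patch. The conditions in Definition 2.2 are invariant under $C^2$ changes of coordinates. The same proof therefore shows that a closed subset of a second countable $C^2$ manifold that has local DC auras is WDC in the sense of [9, Definition 2.10].

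## 5. Conclusions

For a smooth 2-uniformly convex norm on $\mathbb R^n$, the freedom to choose a convex function $f$ in [1] reaches exactly those compact sets that have a DC equation comparable to the distance function. The compact WDC sets are those for which such an equation can be chosen nondegenerate.

We have shown that, for closed subsets of $\mathbb R^n$, having a nondegenerate DC equation is a local property, although the distance function need not supply one when $n\ge3$. Consequently, every theorem about compact WDC sets applies to compact locally WDC sets. One example is the recent approximation by smooth sets with normal cycles of uniformly bounded mass, due to Cohen-Steiner and Commaret [7, Section 6].

The proof of Lemma 4.1 depends on finite dimension, and we make no claim about gluing in infinite-dimensional spaces. We also do not know whether Theorem 4.3 holds without semismoothness. Finally, our argument does not decide whether compact WDC sets form a Borel family in every dimension, as they do in the plane [17].
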